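# THE LARGEST LEARNING RATE FOR SPARSE RECOVERY WITH MOMENTUM IN DEEP DIAGONAL NETWORKS: A LOGARITHMIC THRESHOLD FOR NEARLY ORTHOGONAL DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Early-stopped momentum gradient descent (MGD) on diagonal networks of depth $N\ge3$ was recently analyzed through a one-step surrogate. That analysis needs a learning rate $\eta\lesssim\alpha^N(1-\mu)^3$, where $\alpha$ is the initialization scale and $\mu$ the momentum. We determine how far this condition can be relaxed for the exact iteration. For signals of unit size and small initialization, the worst-case threshold is
$$\eta\asymp\frac1{\log^2\frac e{1-\mu}},$$
with constants depending only on $N$. Below the threshold, MGD recovers every sparse signal whose nonzero entries are well above the noise level, provided the coherence is small relative to $1-\mu$, the sparsity and the dynamic range. Between the threshold and $\eta=1$, there are noiseless orthogonal problems on which every iterate has constant error. At odd depth, this failure also occurs for random signals, with probability bounded below as $\alpha\to0$. Its cause is an exponentially small discretization effect, which we bound from below using analyticity in the step size.

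## 1 INTRODUCTION

Gradient descent (GD) on a diagonal linear network favors sparse predictors when it starts near the origin (Woodworth et al., 2020). With early stopping it attains the optimal rate of sparse regression at depth two (Vaškevičius et al., 2019) and at greater depth (Li et al., 2021). The latter guarantee assumes $\eta\lesssim\alpha^N$.

Momentum has mostly been studied through continuous-time models (Ghosh et al., 2023; Lyu et al., 2025). For such a model at depth two, Papazov et al. (2024) rule out sign changes of the weights when $\eta\lesssim\alpha^2(1-\mu)^2$, and they observe that this condition is loose. The closest work to ours is Anonymous (2027), which treats depth $N\ge3$. It replaces MGD by a one-step surrogate and concludes that more momentum moves the early stopping window earlier. Its recovery theorem assumes $\eta\lesssim\alpha^N(1-\mu)^3$.

General optimization theory suggests two limits on $\eta$. Local stability permits $\eta\asymp1$ for every $\mu$. Global convergence on classes of smooth, strongly convex, sufficiently ill-conditioned objectives requires $\eta\lesssim1-\mu$ (Goujaud et al., 2025; Liu et al., 2026). The counterexamples for the second limit are tailored to $(\eta,\mu)$, so they do not apply to a fixed network. This leaves the following question.

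> **How large can the learning rate and the momentum jointly be before the early stopping window disappears?**

For nearly orthogonal designs, the answer lies strictly between the two limits. Our contributions, stated for signal entries of size at most one, are as follows.

- **Recovery.** Exact MGD has an early stopping window when $\eta\le c/\log^2\frac e{1-\mu}$. We assume small initialization, nonzero entries above the noise level, and the incoherence condition of Anonymous (2027) with its constant proportional to $1-\mu$ (Theorem 1).
- **A matching lower bound.** When $C/\log^2\frac e{1-\mu}\le\eta\le1$, for every small initialization there is a noiseless 2-sparse problem with orthogonal design on which no stopping time works (Theorem 2).
- **Failure for random signals.** In the same range, at odd depth and with orthogonal design, the expected squared error of the best iterate is at least proportional to the sparsity. The bound depends on $(N,\eta,\mu)$ but does not decay with the sample size or the initialization scale (Theorem 3).

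The recovery proof builds on known ideas. MGD is a damped symplectic integrator (França et al., 2020), and symplectic integrators conserve a modified energy up to exponentially small errors (Benettin & Giorgilli, 1994). Hairer & Lubich (1999) used this to treat weak dissipation under a logarithmic step size restriction; see also Modin & Söderlind (2011).

The main work is to show that the logarithmic restriction is necessary. Momentum is known to kill ReLU units by overshooting (Phunyaphibarn et al., 2023). Here the overshoot comes from an exponentially small splitting between the stable and unstable curves of a degenerate saddle. Existing lower bounds on such splittings usually rely on an asymptotic formula and a nonvanishing leading constant. Examples are Gelfreich (1999) for a hyperbolic point of a map and Baldomá & Fontich (2004) for parabolic points of forced flows. We need neither. We adapt the qualitative argument of Ushiki (1980) to the degenerate saddle, and then make it quantitative by continuing the step size into the complex plane.

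## 2 PRELIMINARIES

**Sparse Regression.** We observe $\boldsymbol y=\boldsymbol X\boldsymbol\theta^*+\boldsymbol\xi$ with $\boldsymbol X\in\mathbb R^{n\times p}$. The signal has support $S$ of size $s\ge1$. Its largest and smallest nonzero magnitudes are $\theta^*_{\max}$ and $\theta^*_{\min}$, and $d=\theta^*_{\max}/\theta^*_{\min}$.

**Definition 1.** The design is *$\sigma$-incoherent* if $\boldsymbol G=\boldsymbol X^\top\boldsymbol X/n$ has unit diagonal and $|G_{ij}|\le\sigma$ for $i\ne j$. It is *orthogonal* if $\boldsymbol G=\boldsymbol I$.

**Diagonal Linear Network.** For an integer $N\ge3$, the predictor is $\boldsymbol\theta=\boldsymbol u^N-\boldsymbol v^N$, with entrywise powers. The loss is $\frac1{2n}\|\boldsymbol X\boldsymbol\theta-\boldsymbol y\|_2^2$.

**Momentum Gradient Descent.** Let $\mu\in[0,1)$, $\eta>0$ and $\boldsymbol g_k=\boldsymbol X^\top(\boldsymbol y-\boldsymbol X\boldsymbol\theta_k)/n$. All weights equal $\alpha>0$ at times $-1$ and $0$, and
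$$
\begin{aligned}
\boldsymbol u_{k+1}&=\boldsymbol u_k+\mu(\boldsymbol u_k-\boldsymbol u_{k-1})+\eta N\,\boldsymbol g_k\odot\boldsymbol u_k^{N-1},\\
\boldsymbol v_{k+1}&=\boldsymbol v_k+\mu(\boldsymbol v_k-\boldsymbol v_{k-1})-\eta N\,\boldsymbol g_k\odot\boldsymbol v_k^{N-1}.
\end{aligned}\tag{MGD}
$$

**Notation.** We write
$$\beta=1-\mu,\qquad K=\frac{\beta}{\eta\,\alpha^{N-2}}.$$
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $N$. They may change from line to line.

## 3 MAIN RESULTS

### 3.1 Convergence Below the Threshold

**Theorem 1.** *There are $c,C$ such that the following holds. Let $\epsilon>0$ and $\zeta=\max\{\|\frac1n\boldsymbol X^\top\boldsymbol\xi\|_\infty,\epsilon\}$. Suppose that the design is $\sigma$-incoherent, that*
$$\zeta\le c\,\theta^*_{\min},\qquad\sigma\le\frac{c\beta}{sd},\qquad\alpha\le c\beta^7\Big(\frac\epsilon p\Big)^{1/N},\tag{1}$$
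*and that*
$$\eta\,(\theta^*_{\max})^{2-2/N}\le\frac c{\log^2(e/\beta)}.\tag{2}$$
*Then for all $k$ with $CK/\theta^*_{\min}\le k\le K/(C\zeta)$,*
$$|\theta_{k,i}-\theta_i^*|\le\begin{cases}\frac1n|(\boldsymbol X^\top\boldsymbol\xi)_i|+2s\sigma\|\frac1n\boldsymbol X_S^\top\boldsymbol\xi\|_\infty+\epsilon,&i\in S,\\(2\alpha)^N,&i\notin S.\end{cases}$$
*For $k\le K/(C\theta^*_{\min})$, some $i\in S$ still has $|\theta_{k,i}|\le(2\alpha)^N$.*

**Remark 1. (How early the window opens.)** The proof is in Appendix C. Inside the window, $\|\boldsymbol\theta_k-\boldsymbol\theta^*\|_2^2\le Cs\zeta^2$. For standard Gaussian noise and $\epsilon\asymp\sqrt{\log(p)/n}$, this is the usual rate $s\log(p)/n$.

For entries of order one, the learning rate of Anonymous (2027) opens the window after order $\beta^{-2}\alpha^{2-2N}$ iterations. The largest rate in (2) opens it after order $\beta\log^2(e/\beta)\,\alpha^{2-N}$ iterations.

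### 3.2 Failure Above the Threshold

**Theorem 2.** *There are $c,C$ such that the following holds. Let $\boldsymbol\xi=\boldsymbol0$, $\alpha\le c\beta^7p^{-1/N}$, and*
$$\frac C{\log^2(e/\beta)}\le\eta\le1.\tag{3}$$

*(a) For every $\sigma$-incoherent design there is a signal supported on the first coordinate, with $\theta^*_1\in[c,1]$, such that $|\theta_{k,1}|\le\theta_1^*/2$ for all $k\le cK/(\sigma+\alpha^N)$ outside one block of at most $C/\sqrt\eta$ consecutive iterations.*

*(b) For an orthogonal design with $p\ge2$, there is a 2-sparse signal with nonzero entries in $[c,1]$ such that*
$$\inf_{k\ge0}\|\boldsymbol\theta_k-\boldsymbol\theta^*\|_\infty\ge c/2.$$

**Remark 2. (How far momentum can shift the window.)** The proof is in Appendix E. For small $\epsilon$ and $\alpha$, the instance in (b) satisfies (1). Hence, as $\mu\to1$, condition (2) can be improved by at most a constant factor.

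Equivalently, fix a small learning rate and increase the momentum. The window moves earlier in proportion to $1-\mu$ until
$$1-\mu=e^{-\Theta(1/\sqrt\eta)}.$$
Beyond that point, some signals have no window.

**Remark 3. (How the failure arises.)** The threshold tends to zero as $\mu\to1$, so it is not a local instability. A weight leaves the saddle at the origin, passes its target, and swings back. In the scalar heavy-ball differential equation it has lost energy and cannot reach the origin again. The discrete iteration can gain energy of size $e^{-\Theta(1/\sqrt\eta)}$ during the swing, depending on the phase of its steps. When this gain offsets the damping, the weight can return to the saddle and stay there. The gain is smaller than every power of $\eta$.

### 3.3 Random Signals at Odd Depth

**Theorem 3.** *Let $N$ be odd, let the design be orthogonal, and assume (3). Let the $s\ge2$ nonzero entries of $\boldsymbol\theta^*$ be independent and uniform on $[c,1]$, with $c$ from Theorem 2. Let $\boldsymbol\xi$ be independent of them, with i.i.d. centered Gaussian entries of variance at most $n$, possibly zero. There are $q,\alpha_0>0$, depending only on $(N,\eta,\mu)$, such that for all $\alpha\le\alpha_0$,*
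$$\mathbb E\,\inf_{k\ge0}\|\boldsymbol\theta_k-\boldsymbol\theta^*\|_2^2\ge q\,s.$$

**Remark 4. (How depth affects the failure.)** The proof is in Appendix F. At odd depth the origin attracts an open set of states on its negative side, so the failure survives small changes of the signal. Since the infimum is inside the expectation, the bound applies even to a stopping rule that knows $\boldsymbol\theta^*$.

## 4 CONCLUSIONS AND FUTURE WORK

For nearly orthogonal designs, strong signals of unit size and small initialization, the condition $\eta\lesssim\alpha^N(1-\mu)^3$ can be relaxed to $\eta\lesssim1/\log^2\frac e{1-\mu}$. In the worst case it can be relaxed no further. The sharp constant and its dependence on depth remain open, as does an analogue of Theorem 3 at even depth.

# APPENDIX

## A REDUCTION TO ONE DIMENSION

Fix a coordinate $i$ and a scale $Y>0$. Define $x_k$, $a_k$ and $h>0$ by
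$$x_k=\frac{u_{k,i}}{Y^{1/N}},\qquad g_{k,i}=Ya_k-u_{k,i}^N,\qquad\frac{1+\mu}2h^2=\eta NY^{2-2/N}.\tag{4}$$
Then $x_{-1}=x_0$ and
$$x_{k+1}=x_k+\mu(x_k-x_{k-1})+F_{a_k}(x_k),\qquad F_a(x)=\frac{1+\mu}2h^2(a-x^N)x^{N-1}.\tag{5}$$
We also write $f(x)=(1-x^N)x^{N-1}$.

For any recursion $w_{k+1}=w_k+\mu(w_k-w_{k-1})+Q_k$, the *look-ahead* $\ell_k=(w_k-\mu w_{k-1})/\beta$ satisfies
$$\ell_{k+1}=\ell_k+Q_k/\beta,\qquad w_{k+1}=\mu w_k+\beta\ell_{k+1}.\tag{6}$$

**Lemma 1.** *Let $Q_j=\gamma_jw_j^{N-1}$, $0<w_0\le2\ell_0$ and $w_0,\ell_0\le A$. Suppose that*
$$(2A)^{N-2}\max_{j<k}|\gamma_j|\le\frac{\beta^2}8,\qquad(2A)^{N-2}\sum_{j<k}\gamma_j^+\le\frac\beta2.$$
*Then $0<w_j\le2A$ for all $j\le k$.*

*Proof.* We show by induction that $0<w_j\le2\ell_j$ and $w_j,\ell_j\le2A$. The first hypothesis gives $\ell_{j+1}\ge(1-\beta/4)\ell_j>0$. Since $2\mu\le(2-\beta)(1-\beta/4)$,
$$0<w_{j+1}\le2\mu\ell_j+\beta\ell_{j+1}\le2\ell_{j+1}.$$
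The second hypothesis gives $\ell_{j+1}\le2A$, and then (6) gives $w_{j+1}\le2A$. □

## B CONVERGENCE IN ONE DIMENSION

Let $H(x,P)=\frac12P^2+\frac1{2N}(1-x^N)^2$ and $z_*=(1,0)$. The Störmer–Verlet map of $H$ is
$$\Phi(x,P)=\Big(x',\,P+\tfrac h2\big(f(x)+f(x')\big)\Big),\qquad x'=x+hP+\tfrac{h^2}2f(x).$$
We use the following result of backward error analysis (Benettin & Giorgilli, 1994; see also Hairer et al., 2006, Sections IX.7–IX.8). On any fixed polydisc in $\mathbb C^2$ centered at the origin, for all small $h$, there is a holomorphic function $H_h$, real at real points, such that
$$|H_h-H|\le Ch,\qquad|H_h\circ\Phi-H_h|\le Ce^{-c/h}.$$

**Lemma 2.** *One can choose $H_h$ even in $P$ and such that, on $[-3,3]^2$,*
$$\|H_h-H\|_{C^2}\le Ch,\quad|H_h-H|(z)\le Ch|z-z_*|^2,\quad|H_h\circ\Phi-H_h|(z)\le Ce^{-c/h}|z-z_*|^2.$$

*Proof.* The reflection $P\mapsto-P$ conjugates $\Phi$ to $\Phi^{-1}$, so we may replace $H_h$ by its even part. Then the $P$-derivative of $H_h\circ\Phi-H_h$ at $z_*$ equals $h\,\partial_xH_h(z_*)$. By Cauchy's estimate it is $O(e^{-c/h})$.

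Subtracting $H_h(z_*)+\partial_xH_h(z_*)(x-1)$ therefore preserves both cited bounds. Now $H_h-H$ and $H_h\circ\Phi-H_h$ vanish to second order at $z_*$, and Cauchy's estimates give the claims. □

**Proposition 1.** *There are $c,C$ such that the following holds. In (5), suppose $h\le c/\log(e/\beta)$, $0<x_0\le c\beta^7$, and $|a_k-1|\le c\beta$ for all $k$. Put*
$$T=\frac\beta{h^2x_0^{N-2}},\qquad\lambda=\frac{h^2\beta^{2N-1}}C.$$
*Then $\lambda T\ge\log(1/x_0)$, and $0<x_k\le2$ for all $k$. The first index $k_1$ with $x_{k_1}\ge1/2$ is at most $CT$. For $k\ge k_1$,*
$$|x_k^N-1|\le Ce^{-\lambda(k-k_1)}+\frac C\beta\max_{j<k}e^{-\lambda(k-j)}|a_j-1|.\tag{7}$$

*Proof.* The constant in the hypotheses is chosen last. Since $2N\le6(N-2)$, we have $\lambda T\ge x_0^{-(N-2)/7}/C\ge\log(1/x_0)$.

**Step 1: a Lyapunov function.** Put $P_k=(x_k-x_{k-1})/h+\frac h2f(x_k)$ and $z_k=(x_k,P_k)$. One step of (5) is exactly
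$$z=(x,P)\ \longmapsto\ z'=(x',P')=\Phi(x,\tilde P),$$
where
$$\tilde P=\mu P+hb,\qquad b=\tfrac{1+\mu}2(a-1)x^{N-1}.$$
Let $z\in\Omega=[0,2]\times[-1,1]$. Since $H_h$ is even in $P$ and $\frac12\le\partial_P^2H_h\le2$,
$$H_h(x,\tilde P)-H_h(x,P)\le-\tfrac\beta8P^2+Ch^2b^2/\beta.$$
With $M=|\tilde P|+h|f(x)|$, we have $|x'-x|\le hM$, $|P'|\le CM$, and
$$P'-P=hf(x)-\beta P+hb+O(h^2M).$$
Young's inequality then gives
$$f(x')P'-f(x)P\ge\tfrac h2f(x)^2-C(h+\beta^2/h)P^2-Chb^2.$$

Let $\kappa=\min\{\beta,h^2/\beta\}$, so that $\beta h^2\le\kappa\le h$. For a small constant $c_1$, define
$$W=H_h-c_1\frac\kappa hf(x)P.$$
Then $W\asymp|z-z_*|^2$ on $\Omega$. With $\omega=|a-1|/\beta$, the preceding inequalities and Lemma 2 yield
$$W(z')-W(z)\le-c\kappa\big(P^2+f(x)^2\big)+C\kappa\omega^2x^{2N-2}+Ce^{-c/h}|z-z_*|^2.$$

On $\Omega$ we have $P^2+f(x)^2\ge c|z|^{2N-2}|z-z_*|^2$. Let $r=c_2\beta$, with $c_2$ fixed in Step 2. The hypothesis on $h$ makes $e^{-c/h}$ an arbitrarily small multiple of $\kappa r^{2N-2}$. Hence, for $z\in\Omega$ with $|z|\ge r$,
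$$
\begin{aligned}
W(z')&\le W(z)-c\kappa\big(P^2+f(x)^2\big)&&\text{if }|z-z_*|\ge C\omega,\\
W(z')&\le C'\omega^2&&\text{otherwise.}
\end{aligned}\tag{8}
$$
The constants in (8) do not depend on $c_2$.

**Step 2: the ascent.** Until time $k_1$, the increments $D_k=x_k-x_{k-1}$ are nonnegative. Once the sequence has exceeded a level $x$ for $1/\beta$ steps, they are at least $ch^2x^{N-1}/\beta$. Doubling from $x$ therefore takes at most $C(1/\beta+\beta h^{-2}x^{2-N})$ steps. Summing over dyadic levels gives $k_1\le CT$.

Summing $D_{j+1}^2-D_j^2\le F_{a_j}(x_j)(D_{j+1}+D_j)$ gives $D_k^2\le3h^2x_kx_{k-1}^{N-1}$. Also $D_k\le Ch^2/\beta$. Thus, for $k\le k_1$,
$$x_k\le(1+Ch)x_{k-1},\qquad0\le P_k\le2x_k^{3/2}\le1,\qquad D_k\le C\min\{h,h^2/\beta\}.$$

When $x_k$ first exceeds $r$, we have $W(z_k)\le W(0)+Cr$. From then until $k_1$, the first case of (8) applies. At least $c/\min\{h,h^2/\beta\}$ iterates lie in $[\frac14,\frac12)$, and each lowers $W$ by $c\kappa$. The total decrease is at least $c\min\{\beta/h,1\}\ge c\beta$.

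We can therefore fix $c_3$, and then a much smaller $c_2$, so that
$$z_{k_1}\in\Omega':=\{z\in\Omega:W(z)\le W(0)-c_3\beta\}$$
and $|z|\ge r$ throughout $\Omega'$.

**Step 3: invariance of $\Omega'$.** Let $z\in\Omega'$. By (8), $W(z')\le W(0)-c_3\beta$. For small $c_1$ and $h$ we have $H(z)\le1/5$, which gives $|P'|<1$ and $x'<2$.

It remains to show $x'>0$. On the line $x=0$ we have $W\ge W(0)$, so $x>0$. The convex function $W(x,\cdot)$ has its minimum at some $P^\circ$ with $|P^\circ|\le2c_1|f(x)|$. The segment from $z$ to $(x,P^\circ)$ lies in $\Omega'$, so its image avoids the line $x=0$. The image of $(x,P^\circ)$ has first coordinate $x(1+O(h))>0$. By continuity, $x'>0$.

Thus $z_k\in\Omega'$ for all $k\ge k_1$, and (8) gives
$$W(z_{k+1})\le\max\big\{e^{-2\lambda}W(z_k),\ C|a_k-1|^2/\beta^2\big\}.$$
Iterating proves (7). □

## C THE PROOF OF THEOREM 1

Write $c_0$ for the small constant in (1) and (2). No constant $C$ below depends on it. Negating a column exchanges $u_i$ and $v_i$, so we may assume $\theta_i^*>0$ on $S$.

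Let $\hat{\boldsymbol\theta}$ be the least-squares estimator supported on $S$. Then
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_\infty\le2\|\tfrac1n\boldsymbol X_S^\top\boldsymbol\xi\|_\infty,$$
and the normal equations show that $\hat{\boldsymbol\theta}$ satisfies the claimed bound on $S$ without the term $\epsilon$. Moreover, $\boldsymbol g_k-\boldsymbol G(\hat{\boldsymbol\theta}-\boldsymbol\theta_k)$ vanishes on $S$ and is bounded by $2\zeta$ elsewhere.

Call the weights $u_i$ with $i\in S$ *active*, and all other weights *passive*. We prove by induction, up to time $K/(C\zeta)$, that passive weights lie in $(0,2\alpha]$ and that $0<u_{k,i}\le2\hat\theta_i^{1/N}$ on $S$.

Assume this through time $k$. Put $B=p(2\alpha)^N\le Cc_0\beta\epsilon$ and $E_j=\max_{i\in S}|u_{j,i}^N-\hat\theta_i|$. For $j\le k$,
$$
\begin{aligned}
&g_{j,i}=\hat\theta_i-u_{j,i}^N+b_{j,i},\qquad|b_{j,i}|\le s\sigma E_j+B\le Cc_0\beta\theta^*_{\min}&&(i\in S),\\
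&|g_{j,i}|\le s\sigma E_j+B+2\zeta&&(i\notin S).
\end{aligned}\tag{9}
$$

**Active weights.** Apply Proposition 1 with $Y=\hat\theta_i$ and $a_j=1+b_{j,i}/\hat\theta_i$, setting $a_j=1$ for $j>k$. This gives the bound on $u_{k+1,i}$. Denote the resulting parameters by $T_i\asymp K/\hat\theta_i$, $\lambda_i$ and $k_{1,i}$.

Choose $K_1=CK/\theta^*_{\min}$ so that $K_1\ge k_{1,i}+NT_i$ for all $i\in S$. Let $\lambda=\min_i\lambda_i$, which is attained at the smallest $\hat\theta_i$. For $K_1\le j\le k+1$, (7) gives
$$E_j\le C\alpha^N+\frac C\beta\max_{l<j,\ i\in S}e^{-\lambda(j-l)}|b_{l,i}|.$$
Use $|b_{l,i}|\le Cc_0\beta\theta^*_{\min}$ for $l<K_1$, and $|b_{l,i}|\le c_0\beta E_l+B$ afterwards. Induction on $j$ gives
$$E_j\le\theta^*_{\min}e^{-\lambda(j-K_1)}+CB/\beta.$$
In particular,
$$E_j\le CB/\beta\le\epsilon/2\qquad(2K_1\le j\le k+1).\tag{10}$$

**Passive weights.** Each obeys the recursion of Lemma 1 with $A=\alpha$ and $\gamma_j=\pm\eta Ng_{j,i}$. The first hypothesis of that lemma holds because
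$$\alpha^{N-2}|\gamma_j|\le C\eta\theta^*_{\max}\alpha^{N-2}\le Cc_0\beta^7.$$

For $j\ge2K_1$, (9) and (10) give $|g_{j,i}|\le4\zeta$ for all $i$. For $j<2K_1$, we have $|g_{j,i}|\le Cc_0\theta^*_{\min}$ off $S$. On $S$, (7) gives
$$(-g_{j,i})^+\le Cc_0\theta^*_{\min}+C\hat\theta_ie^{-\lambda_i(j-k_{1,i})}\mathbb 1\{j\ge k_{1,i}\}.$$
The last term sums to at most $CK/(\lambda_iT_i)\le CK/\log(1/c_0)$. Hence every passive weight satisfies
$$\alpha^{N-2}\sum_{j\le k}\gamma_j^+\le C\beta\Big(c_0+\frac1{\log(1/c_0)}+\frac{(k+1)\zeta}K\Big).$$
Lemma 1 closes the induction, and (10) gives the error bound.

Finally, the weakest coordinate of $S$ has $|g_{j,i}|\le C\theta^*_{\min}$. Lemma 1 keeps its active weight in $(0,2\alpha]$ until time $K/(C\theta^*_{\min})$. □

## D THE SPLITTING OF THE UNDAMPED RECURSION

This section concerns (5) with $\mu=1$ and $a_k=1$:
$$x_{j+1}-2x_j+x_{j-1}=h^2f(x_j).\tag{11}$$
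Let $\psi$ solve $\psi''=f(\psi)$ with $\psi(0)=2^{1/N}$ and $\psi'(0)=0$. It is even, decreases to zero on $[0,\infty)$, and satisfies $\psi'^2=\psi^N(2-\psi^N)/N$. Put $m=2/(N-2)$.

**Lemma 3.** *The function $\psi$ extends holomorphically to the half-plane $\operatorname{Re}t>0$ and to a sector $\{|t|>R_0,\ |\arg t|<3\pi/4\}$. In this sector, $\psi(t)\sim At^{-m}$ at infinity, where $A^{N-2}=m(m+1)$. There is $\rho>0$ such that, on each fixed bounded part of the half-plane,*
$$|\psi(t)|\le Cr(t)^{-1/(N-1)},\qquad r(t):=\min_\pm|t\mp i\rho|.$$

*Proof.* In terms of $Z=2/\psi^N$, the energy identity becomes
$$t=c\int_1^Zz^{-1/N}(z-1)^{-1/2}\,dz.$$
This Schwarz–Christoffel integral maps $\mathbb C\setminus(-\infty,1]$ conformally onto
$$\Pi=\{\operatorname{Re}t>0,\ |\operatorname{Im}t|<\rho+\cot(\pi/N)\operatorname{Re}t\}.$$
The vertices $\pm i\rho$ correspond to $Z=0$, and near them $|Z|\asymp r^{N/(N-1)}$. On the two boundary rays, $Z$ is negative.

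The rest of the half-plane consists of two wedges of opening $\pi/N$. Since $N\ge3$, their mirror images in the rays lie in $\Pi$. Schwarz reflection extends $Z$ to the half-plane without zeros, and the bound on $\psi$ follows.

For $|Z|>1$, termwise integration gives
$$t=t_1+c'Z^{1/2-1/N}\big(1+O(1/Z)\big),$$
where the last factor is a power series in $1/Z$. As a function of $Z^{1/2-1/N}$, this is affine up to $o(1)$, so it can be inverted on the stated sector. This gives $\psi\sim At^{-m}$, and the differential equation determines $A$. □

**Lemma 4.** *There are $h_0,\nu,\vartheta,R>0$ and a function $\psi_h(t)$, jointly holomorphic for $t\in\mathbb C$, $\operatorname{Re}h>0$ and $|h|<h_0$, such that $j\mapsto\psi_h(t+jh)$ solves (11) for every $t$. It is real at real arguments, and $e=\psi_h-\psi$ satisfies the following.*

1. *On $U_h=\{|t|>R,\ |\arg(t/h)|<\vartheta\}$, we have $|e(t)|\le C|h|^2|t|^{-m-2}$.*
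2. *For real $h\to0$, we have $e=O(h^2)$ on a complex neighborhood of any fixed compact real interval.*
3. *For $h\in\mathcal H:=\{|h|<h_0,\ \operatorname{Re}h>|h|^{1+\nu}\}$ and $|t|\le4|h|$,*
$$|e(t)|+|e(t+h)-e(t)|/|h|\le|h|^{3/2}.$$

*Proof.* The truncation error
$$\mathcal E(t)=h^{-2}\big(\psi(t+h)-2\psi(t)+\psi(t-h)\big)-\psi''(t)$$
is at most $|h|^2\max_{[t-h,t+h]}|\psi''''|$. On $U_h$, which is invariant under $t\mapsto t+h$, it suffices to solve
$$e(t)=\sum_{j\ge1}jh^2\big[f(\psi+e)-f(\psi)-\mathcal E\big](t+jh).$$

Work in the unit ball of the norm $\sup|t|^{m+2}|e(t)|$. We have $|t+jh|\ge(|t|+j|h|)\cos\vartheta$. As $R\to\infty$,
$$|f'(\psi+e)|\le\frac{(m+1)(m+2)+o(1)}{|t|^2},\qquad\sum_{j\ge1}\frac{j|h|^2}{(|t|+j|h|)^{m+4}}=\frac{(1+o(1))|t|^{-m-2}}{(m+2)(m+3)}.$$
For large $R$ and small $\vartheta$, the map is therefore a contraction, with constant close to $(m+1)/(m+3)$. It sends $0$ to a function of norm $O(|h|^2)$. This proves part 1. The fixed point is jointly holomorphic as a uniform limit, and solving (11) backward extends it to all $t\in\mathbb C$.

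For part 3, put $t_j=t+jh$ for $0\le j\le J_0=\lceil2R/|h|\rceil$. These points lie in the right half-plane or in a small disc about $0$ where $\psi$ is holomorphic. With $r_j=r(t_j)$, they satisfy
$$r_j\ge c|h|^\nu,\qquad\sum_j|h|/r_j\le C+C\nu\log(1/|h|),$$
with constants independent of $\nu$.

The function $\psi''''$ is a polynomial of degree $4N-3$ in $\psi$. So Lemma 3 gives $|\psi''''|\le Cr^{-5}$, and $|f'(\psi+e)|\le Cr^{-2}$ when $|e|\le1$. Define
$$M_j=|e(t_j)|/r_j+|e(t_j+h)-e(t_j)|/|h|.$$
As long as $|e(t_j)|\le1$, the recursion gives
$$M_{j-1}\le(1+C|h|/r_j)M_j+C|h|^{3-5\nu}.$$
Part 1 and Cauchy's estimate give $M_{J_0}\le C|h|^2$. Backward induction yields $M_j\le C|h|^{2-C\nu}$, which proves part 3 for small $\nu$ and $h_0$.

The same estimate along horizontal segments near the real axis, with $r_j$ replaced by $1$ and $\nu$ by $0$, proves part 2. □

The curve $\Gamma_h(t)=(\psi_h(t-h/2),\psi_h(t+h/2))$ consists of states whose forward orbits tend to zero. Swapping its coordinates gives a curve $\tilde\Gamma_h$ of states whose backward orbits tend to zero. We now measure the distance between the two curves.

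Let $q_h(t)$ be the mean of the coordinates of $\Gamma_h(t)$, and let $p_h(t)=(\psi_h(t+h/2)-\psi_h(t-h/2))/h$. For $h\in\mathcal H$ and $|t|\le3|h|$, Lemma 4 gives
$$p_h(t)=-2^{1-1/N}t+O(|h|^{3/2}),\qquad q_h(t)=2^{1/N}+O(|h|^{3/2}).$$
Decrease $h_0$ if needed. By Rouché's theorem, for $|\chi|<2$ the equation $p_h(t)=\chi h$ has exactly one root $t_\chi$ in $|t|<2|h|$, and it is simple. This root is holomorphic in $(\chi,h)$ and real at real arguments. Define
$$\mathcal D(\chi,h)=q_h(t_\chi)-q_h(t_{-\chi}).$$
This function is holomorphic, odd in $\chi$, and bounded by $C|h|^{3/2}\le1$.

The next lemma adapts Ushiki's argument. Its last step is the boundedness observation of Friedland & Milnor (1989).

**Lemma 5.** *For real $h\in\mathcal H$, the function $\mathcal D(\cdot,h)$ is not identically zero.*

*Proof.* By Lemma 4 and Cauchy's estimate, $\psi_h'(t)\sim-mAt^{-m-1}$ as $\operatorname{Re}t\to+\infty$ in any horizontal strip. If $\Gamma_h(t)=\Gamma_h(t')$, the two forward orbits coincide, and this asymptotic forces $t=t'$. If $\Gamma_h'(t)=0$, then $\psi_h'$ vanishes along a whole orbit, which is impossible. So $\Gamma_h$ and $\tilde\Gamma_h$ are injective immersions of $\mathbb C$.

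Suppose $\mathcal D(\cdot,h)\equiv0$. Then the two curves share a germ. Let $\Sigma$ be the connected component of this germ in the space of germs of smooth analytic curves in $\mathbb C^2$. It is Hausdorff by the identity theorem, so it is a Riemann surface.

Both immersions lift to injective holomorphic maps from $\mathbb C$ to the universal cover of $\Sigma$. This cover is not the disc, by Liouville's theorem. It is not the sphere, because it maps nonconstantly to $\mathbb C^2$. So it is $\mathbb C$, both lifts are onto, and $\Gamma_h(\mathbb C)=\tilde\Gamma_h(\mathbb C)$.

Every orbit through $\Gamma_h(\mathbb C)$ thus tends to zero in both time directions. At an index where its modulus attains its maximum $M$, (11) gives
$$h^2M^{N-1}(M^N-1)\le4M.$$
Hence $\psi_h$ is a bounded entire function, and so it is constant. This contradicts its asymptotics. □

Now let $h$ be real and small. Fix $\delta>0$ such that $3\delta<\psi(1)$, $N(3\delta)^N\le\frac14$, and $F_a$ is increasing and convex on $[0,3\delta]$ for all $a\in[\frac12,2]$.

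By Lemma 4, $\psi_h$ decreases on $[1,\infty)$. So
$$\Lambda(\psi_h(t))=\psi_h(t+h)\qquad(t\ge1)$$
defines an increasing map on $(0,3\delta]$. Its orbits are positive solutions of (11), and $0<x-\Lambda(x)\le Ch$. On $[\delta/4,3\delta]$, its $C^2$ norm is bounded and $x-\Lambda(x)\asymp h$.

For $x\in[\Lambda(\delta),\delta]$, let $\phi_j(x)$ solve (11) with $\phi_{-1}=\Lambda(x)$ and $\phi_0=x$. Thus $\phi_j(x)=\psi_h(t-jh)$, where $x=\psi_h(t)$ and $t\ge1$. Define $t_\delta>0$ by $\psi(t_\delta)=\delta$, and put $J=\lceil2t_\delta/h\rceil$. By Lemma 4, this orbit makes one swing and returns:
$$0<\phi_j\le\tfrac32\quad(j\le J+1),\qquad\phi_J=\delta+O(h),\qquad\phi_J-\phi_{J-1}\le-ch.\tag{12}$$
Its offset from the stable curve on return is
$$\operatorname{gap}(x)=\phi_{J+1}(x)-\Lambda(\phi_J(x)).$$

**Proposition 2.** *For every sufficiently small $h_1>0$, there are $h\in[h_1/3,h_1]$ and $x^+,x^-\in[\Lambda(\delta),\delta]$ such that*
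$$\operatorname{gap}(x^+)\ge e^{-C/h},\qquad\operatorname{gap}(x^-)\le-e^{-C/h}.$$

*Proof.* **Step 1: a lower bound on $\mathcal D$.** For $\operatorname{Re}z>0$, put $w(z)=z+B(1+z)^{1-\nu}$. Then
$$\operatorname{Re}w\ge B\sin(\pi\nu/2)|1+z|^{1-\nu},\qquad|w|\le(1+B)|1+z|.$$
For a large constant $B$, this gives $|w|>1/h_0$ and $\operatorname{Re}w>|w|^{1-\nu}$. That is, $1/w(z)\in\mathcal H$.

By Lemma 5, we can fix a real $\chi\in[-1,1]$ such that $\Psi(z)=\mathcal D(\chi,1/w(z))$ is nonzero at $z=1$. The function $\Psi$ is holomorphic and bounded by $1$ on the right half-plane.

Let $\omega$ be the harmonic measure of $[1,2]$ in the right half-plane slit along $[1,2]$. Harnack's inequality on $|z-\frac12|<\frac12$ gives $\omega(h_1)\ge ch_1$. By scaling and the two-constants theorem,
$$\log|\Psi(1)|\le\omega(h_1)\,\log\max_{[1/h_1,\,2/h_1]}|\Psi|.$$
So the maximum is at least $e^{-C/h_1}$. At a maximizer $z$, the value $h=1/w(z)$ lies in $[h_1/3,h_1]$, and $\mathcal D=\mathcal D(\chi,h)$ satisfies $|\mathcal D|\ge e^{-C/h}$.

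**Step 2: from $\mathcal D$ to the gap.** Consider two solutions of (11),
$$A_j=\psi_h(t_{-\chi}+h/2-jh),\qquad B_j=\psi_h(t_\chi-h/2+jh),$$
and put $B_j'=\psi_h'(t_\chi-h/2+jh)$. Up to a shift of index, $(A_j)$ is one of the orbits $\phi(x)$. Under this shift, $\phi_J(x)=A_l$ for some $l=t_\delta/h+O(1)$.

The difference $e_j=A_j-B_j$ has $e_0=e_1=-\mathcal D$. The discrete Grönwall inequality gives $|e_j|\le C|\mathcal D|$ for $0\le j\le l+1$.

Since $B'_j$ solves the linearized recursion, the Wronskian
$$\mathcal W_j=(e_jB'_{j+1}-e_{j+1}B'_j)/h$$
changes by $O(h\mathcal D^2)$ per step. Hence $\mathcal W_l=-\mathcal D\,(\psi''(0)+O(h))$. Using $\Lambda'(B_l)=B'_{l+1}/B'_l$ and $|\mathcal D|\le Ch^{3/2}$, we obtain
$$\operatorname{gap}(x)=e_{l+1}-\Lambda'(B_l)e_l+O(\mathcal D^2)=h\mathcal D\Big(\frac{\psi''(0)}{\psi'(t_\delta)}+O(\sqrt h)\Big).$$
Replacing $\chi$ by $-\chi$ gives the opposite sign. □

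## E THE PROOF OF THEOREM 2

We first show that the sign of the gap decides what happens near the origin.

**Lemma 6.** *Let $w_0\in(0,2\delta]$ and $\Delta=w_1-\Lambda(w_0)$. Suppose that $(w_j)$ satisfies (11) with error at most $\varepsilon>0$ at each $j\ge1$ before it first leaves $[0,2\delta]$.*

- *If $\Delta\ge2\sqrt\varepsilon$, it leaves upward.*
- *If $\Delta\le-2\sqrt\varepsilon$, it leaves downward, and all increments up to the exit are at most $\Delta/2$.*

*Proof.* Put $e_j=w_j-\Lambda^j(w_0)$, and suppose $\Delta>0$. Since $f$ increases on $[0,2\delta]$, induction gives
$$e_{j+1}-e_j\ge\Delta-j\varepsilon\ge\Delta/2$$
for all $j\le2/\Delta$ before the exit. If there were no exit in this range, the next $e_j$ would exceed $1$. So the sequence exits with $e_j>0$, hence upward. For $\Delta<0$, reverse the inequalities and note that $\Lambda^j(w_0)$ decreases. □

Call a solution of (5) *$k$-dead* if $|x_j|\le2$ for all $j$, and $|x_j|\le2\delta$ for all $j\notin[k,k+J]$.

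**Proposition 3.** *There is $C_1$ such that the following holds. Let $h$ be given by Proposition 2, let $\beta\le e^{-C_1/h}$, and let $0<x_0\le\beta^7$. For $a\in I=[1,1+\beta]$, let $x_j(a)$ solve (5) with $a_j=a+b_j(a)$, where each $b_j$ is continuous and $|b_j|\le\beta/8$. Then there is a set $\mathcal K$ of at least $c\beta^2/(h^2x_0^{N-2})$ consecutive integers such that, for each $k\in\mathcal K$, some $a\in I$ gives a $k$-dead solution.*

*Proof.* Choose $C_1$ so large that the gaps in Proposition 2 have modulus at least $\beta^{1/4}$.

**Step 1: the ascent follows the unstable curve.** While it is bounded by $2$, the solution satisfies (11) with error $\varepsilon=C\beta$. It increases until it exceeds $2\delta$.

Read this initial part backward from an index $j$, and continue it by the constant $x_0$. The resulting sequence has error at most $\varepsilon$ and never leaves $[0,2\delta]$. By Lemma 6,
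$$|x_{j-1}-\Lambda(x_j)|\le C\sqrt\beta.\tag{13}$$
In particular, steps of the ascent have length $O(h)$, and those ending in $[\delta/2,2\delta]$ have length at least $ch$.

**Step 2: the target controls the phase.** Summing (6) gives
$$x_{j+1}=\mu x_j+\beta x_0+\sum_{l\le j}F_{a_l}(x_l).\tag{14}$$
The right side increases in each $a_l$ and each $x_l\in[0,3\delta]$. So solutions can be compared with sub- and supersolutions by induction.

Put $\varsigma=\beta/(8N)$ and $n_*=\lfloor c\beta^2/(h^2x_0^{N-2})\rfloor$. For small $c$, induction in (14) shows that the solution with $a=1$ satisfies
$$x_{n_*}\le(1+\varsigma)x_0,\qquad\sum_{l<n_*}F_{a_l}(x_l)\le\varsigma\beta x_0.$$
Let $k_*$ be the first time this solution reaches $3\delta/2$. On $[0,2\delta]$,
$$(1-\varsigma)F_{1+\beta/8}(x)\le F_{1+7\beta/8}((1-\varsigma)x).$$
Therefore $(1-\varsigma)x_{j+n_*}(1)$, for $j\le k_*-n_*$, is a subsolution of (14) with $a=1+\beta$. It follows that $x_j(1+\beta)$ reaches $\delta$ by time $k_*-n_*$. On the other hand, Step 1 gives $x_k(1)\le\delta/2$ for $k\le k_*-C/h$.

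Let $\mathcal K$ be the set of integers in $[k_*-n_*,\,k_*-C/h]$. It has at least $n_*/2$ elements. For $k\in\mathcal K$, the continuous function $a\mapsto\max_{j\le k}x_j(a)$ maps some closed interval $I_k\subset I$ onto $[\Lambda(\delta),\delta]$. On $I_k$ this function equals $x_k(a)$.

**Step 3: one swing.** For $a\in I_k$, (13) and the discrete Grönwall inequality give
$$|x_{k+j}-\phi_j(x_k)|\le C(\sqrt\beta/h+\beta/h^2)\le\beta^{1/3}\qquad(0\le j\le J+1).$$
Put $k'=k+J$. By (12), $x_{k'}=\delta+O(h)$, and the look-ahead satisfies $\ell_{k'}<-2$.

Choose $a^\pm\in I_k$ with $x_k(a^\pm)=x^\pm$. At $a^\pm$,
$$\pm\big(x_{k'+1}-\Lambda(x_{k'})\big)\ge\beta^{1/4}/2.$$
By Lemma 6, after time $k'$ the solution for $a^+$ leaves $[0,2\delta]$ upward. The solution for $a^-$ leaves downward, with $\ell_j<-2$ up to the exit.

**Step 4: shooting.** Let $L=0$ for even $N$, and $L=-\beta^2$ for odd $N$. In both cases $F_{a_j}\ge0$ on $[L,2\delta]$. Follow the solution from time $k'$ for as long as
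$$\ell_j\le L\le x_j.\tag{15}$$
By (6), during this period $\ell_j$ is nondecreasing, and $x_j-L$ contracts by a factor $\mu$ or better at each step.

Let $\mathcal B$ be the set of $a\in I_k$ for which (15) fails at some time, with $x_j<L$ at the first failure. At that time (6) forces $\ell_j<L$, and so all look-aheads since $k'$ are strictly below $L$. These strict inequalities persist for nearby $a$, so $\mathcal B$ is open in $I_k$.

We have $a^-\in\mathcal B$, since its solution drops below $L$ at most one step after becoming negative. We have $a^+\notin\mathcal B$, since solutions in $\mathcal B$ leave $[0,2\delta]$ downward. Hence $\mathcal B$ has a boundary point $a\in I_k\setminus\mathcal B$.

Suppose that for this $a$, (15) first fails at time $j+1$. Then $\ell_{j+1}>L$. If also $x_j>L$, then $x_{k'},\dots,x_{j+1}$ all exceed $L$, and no nearby parameter lies in $\mathcal B$. This is a contradiction. So any failure satisfies
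$$x_j=L,\qquad\ell_j\le L<\ell_{j+1}.\tag{16}$$

*Even $N$.* Since $F_{a_j}(0)=0$, (16) is impossible. So (15) holds forever, and the solution is $k$-dead.

*Odd $N$.* While (15) holds, $x_j$ enters $[L,L/2]$ at a geometric rate. After that, $\ell_j$ rises by at least $ch^2\beta^{2N-3}$ per step, starting from a value at least $-C/\beta$. So (16) occurs within $J'$ steps of $k'$, where $J'$ depends only on $(N,h,\beta)$. At that time,
$$-x_j=\beta^2,\qquad\beta^2\le-\ell_j\le\tfrac32\beta^2.\tag{17}$$
Apply Lemma 1 inductively to $w=-x$ with $A=2\beta^2$. Its coefficients lie in $[-2h^2,0]$, so both hypotheses hold. Thus $-4\beta^2\le x_l<0$ for all $l\ge j$, and the solution is $k$-dead. □

*Proof of Theorem 2.* Apply Proposition 2 with $h_1$ a small constant multiple of $\sqrt\eta$, and define $Y$ by (4). Then $Y\in[c,\frac14]$. For suitable constants in the theorem, we have $\beta\le e^{-C_1/h}$, $x_0\le\beta^7$ and $p(2\alpha)^N\le\beta Y/8$.

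(a) For $a\in I$, run MGD with $\theta_1^*=aY$ and all other entries zero. Let $b_j(a)$ be the quantity
$$\frac1Y\Big(v_{j,1}^N-\sum_{i\ne1}G_{1i}\theta_{j,i}\Big)$$
truncated to $[-\beta/8,\beta/8]$. It is continuous in $a$. Proposition 3 supplies a parameter $a$ whose scalar solution is $k$-dead.

As long as all weights other than $u_1$ lie in $(0,2\alpha]$, the truncation is inactive and $u_{j,1}=Y^{1/N}x_j$. Then $|g_{j,1}|\le C$, and $g_{j,1}>0$ outside $[k,k+J]$. For $i\ne1$, we have $|g_{j,i}|\le C\min\{1,\sigma+\alpha^N\}$.

Since $\eta\alpha^{N-2}(J+1)\le C\beta^7$, Lemma 1 applies to $v_1$ without a time limit. It applies to the remaining weights up to time $cK/(\sigma+\alpha^N)$. By induction, up to that time and outside $[k,k+J]$,
$$|\theta_{j,1}|\le Y(2\delta)^N+(2\alpha)^N\le Y/2.\tag{18}$$
Finally, $J+1\le C/\sqrt\eta$.

(b) For an orthogonal design the coordinates decouple. The argument for (a) with a single coordinate gives (18) for all $j\notin[k,k+J]$. Choose two elements of $\mathcal K$ more than $J$ apart, and use the corresponding targets as the two nonzero entries. At every iteration, at least one of them has error at least $Y/2$. □

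## F THE PROOF OF THEOREM 3

Keep $h$ and $Y$ as above. Each coordinate runs separately on the target $\theta_i^*+(\boldsymbol X^\top\boldsymbol\xi)_i/n$, and these targets are independent. For a target $aY$, take $b_j(a)=v_j^N/Y$, now truncated to $[0,\bar b]$ with $\bar b=(2x_0)^N$. As before, a $k$-dead scalar solution gives (18) for all $j\notin[k,k+J]$.

**Step 1: nearby targets have nearby ascents.** Let $0<\tau<\delta/4$, $a\in I_k$ and $a'\in I$. We claim that
$$|a-a'|+\bar b\le c\tau h^2x_0^{N-2}\quad\Longrightarrow\quad|x_j(a)-x_j(a')|\le\tau\ \text{ for all }j\le k.\tag{19}$$

Let $\underline x$ and $\overline x$ solve (5) with the constant parameters $\underline a=\min\{a,a'\}$ and $\overline a=\max\{a,a'\}+\bar b$. By (14), the two solutions in (19) lie between them while $\overline x\le3\delta$. Also $\underline x_k\le x_k(a)\le\delta$, and hence $\underline x_{k+1}\le3\delta$.

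Put $\varsigma=4(\overline a-\underline a)$. The choice of $\delta$ and the hypothesis in (19) give
$$(1-\varsigma)F_{\underline a}(x)\ge F_{\overline a}((1-\varsigma)x)\ \text{ on }[0,3\delta],\qquad\tau F_{\underline a}(x_0)\ge2\varsigma x_0.$$
Define
$$z_j=(1-\varsigma)\big[(1-\tau)\underline x_j+\tau\underline x_{j+1}\big].$$
Then $z_0\ge x_0$. For $j<k$, (14) and the convexity of $F_{\underline a}$ give
$$z_{j+1}\ge\mu z_j+(1-\varsigma)\big(\beta x_0+\tau F_{\underline a}(x_0)\big)+\sum_{l\le j}F_{\overline a}(z_l).$$
The middle term is at least $\beta x_0$, so $z$ is a supersolution. Hence $\overline x_j\le z_j\le\underline x_j+\tau$ for $j\le k$, which proves (19).

**Step 2: dead targets have positive measure.** The solution constructed in Proposition 3 reaches (17) at most $J+J'$ steps after time $k$. There it satisfies the initial conditions of Lemma 1 with margin $\beta^2/2$.

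The recursion is Lipschitz on bounded sets. So we can choose $\tau$, depending only on $(N,h,\beta)$, such that every $a'$ satisfying the hypothesis of (19) is also $k$-dead.

Since $\bar b=o(x_0^{N-2})$, for small $\alpha$ each $k\in\mathcal K$ yields an interval of $k$-dead parameters of length at least $c\tau h^2x_0^{N-2}$. On this interval, the ascent lies in $[\delta/2,2\delta]$ at time $k$. By (13), a parameter belongs to at most $C/h$ of these intervals.

Let $\mathcal A_1$ and $\mathcal A_2$ be their unions over the first and last thirds of $\mathcal K$. Each has measure at least $c\tau h\beta^2$, which does not depend on $\alpha$. The blocks $[k,k+J]$ from the first third are disjoint from those of the last third.

**Step 3: the risk.** The noise $(\boldsymbol X^\top\boldsymbol\xi)_i/n$ has variance at most $1$, so it lies in $[-\frac12,0]$ with probability at least $1/6$. Also $YI\subset[c,\frac12]$. Hence, for $i\in S$ and $l\in\{1,2\}$, the target of coordinate $i$ lies in $Y\mathcal A_l$ and is at most $\theta_i^*$ with probability at least $q_1=c\tau h\beta^2$.

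Form $\lfloor s/2\rfloor$ disjoint pairs in $S$. With probability at least $q_1^2$, a given pair has one such target for each $l$. By (18), the squared error of that pair is then at least $Y^2/4$ at every iteration. Therefore
$$\mathbb E\,\inf_k\|\boldsymbol\theta_k-\boldsymbol\theta^*\|_2^2\ge\lfloor s/2\rfloor\,q_1^2Y^2/4.\qquad\square$$

## G LIMITATION

Theorem 1 does not contain every case stated by Anonymous (2027). It requires nonzero entries above the noise level, and its coherence and initialization conditions tighten as $\mu\to1$. The exponent $7$ is not optimized.

The constant in (3) is not explicit, because Lemma 5 is qualitative. The bad signals in Theorem 2 depend on $(\alpha,\eta,\mu)$, and our lower bound on $q$ in Theorem 3 is very small. These results locate the limit of uniform guarantees; they do not show that failure is frequent at common hyperparameter values. No simulations are reported.
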